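# The Worst-Case Cost of Cooperation in Estimation from Relative and Partial Absolute Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—An agent estimates its scalar state from noisy differences, measured along the edges of a simple graph, and from noisy absolute measurements taken at some nodes, called anchors. This note determines how much of the network the agent must use, in the worst case, to come within an additive tolerance $\delta\le 1$ of the centralized least-squares variance. Suppose that the noises are independent with variances at most one, and that every node is within $h$ hops of an anchor. Then $O(\delta^{-(2^{h+1}-1)})$ agents and $O(\delta^{-(2^{h+3}/3-1)})$ measurements suffice, when they are chosen with knowledge of the graph and of the variances. The constants depend only on $h$, and explicit networks show that both exponents are optimal for every $h$. The exponents are $1$ and $5/3$ when all nodes are anchors, and they more than double with each additional hop.**

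***Index Terms*—Distributed estimation; Sensor networks; Effective resistance; Fundamental limitations.**

## I. Introduction

Agents that measure their states relative to each other, such as vehicles with range sensors or clocks that exchange time stamps, can improve their estimates by pooling data. The least-squares estimate of a single state typically involves measurements from the whole network. We ask how many of them are needed if a small loss of accuracy is accepted.

Rossi, Frasca, and Fagnani [1] studied networks in which every agent also has an absolute measurement. They proved that gradient descent brings the mean square error within a factor $1+\varepsilon$ of the optimum in at most
$$\frac{\hat\nu^2}{2\tau}\log\frac{2\hat\nu^2}{\tau\varepsilon}$$
steps, where $\hat\nu^2$ is the largest variance of an absolute measurement and $\tau$ is the step size. They concluded that an agent needs only a limited portion of the graph. However, $\tau$ must decrease as the degrees grow, and a ball of this radius can contain a number of agents that is exponential in $\hat\nu^2/\tau$. Their paper ends with two questions: what happens when only some agents have absolute information, and how to quantify the right amount of cooperation.

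We address both questions, measuring cooperation by the numbers of agents and of measurements that enter an estimate. Let every agent be within $h$ hops of an *anchor*, that is, an agent with an absolute measurement. For variances at most one and an additive tolerance $\delta$, the worst-case numbers of agents and measurements have orders $\delta^{-\kappa_h}$ and $\delta^{-\mu_h}$, with the following exponents.

| | general $h$ | $h=0$ | $h=1$ | $h=2$ |
|---|---|---|---|---|
| agents, $\kappa_h$ | $2^{h+1}-1$ | $1$ | $3$ | $7$ |
| measurements, $\mu_h$ | $2^{h+3}/3-1$ | $5/3$ | $13/3$ | $29/3$ |

Thus the need for cooperation remains bounded under partial absolute information, uniformly in the size and the degrees of the graph. Its exponent, however, grows exponentially with $h$. Theorems 5 and 7 also give the sharp dependence on the two noise levels, when the bound on the relative variances does not exceed the bound on the absolute ones. Corollary 8 shows that the same exponents govern the averaged, multiplicative criterion of [1]. The extremal networks necessarily have large degrees (Remark 2).

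In earlier work, Barooah and Hespanha developed the link between estimation variance and effective resistance [2]. They also showed that, on infinite graphs of bounded degree, estimates from growing finite subgraphs converge to the optimal one [3]. Chan *et al.* [4] approximate the subgraph of least effective resistance with a given number of edges, whereas we bound the gap between that subgraph and the whole network. Johnson and Walters [5] minimize the average resistance when the graph can be designed freely. Spectral sparsifiers [6] keep all nodes and increase the conductances of the retained edges, which here would mean making measurements more accurate.

Local algorithms for PageRank and Laplacian systems [7]–[11] approximate potentials or resistances from small parts of a graph. An unbiased estimator needs more, namely a flow that satisfies Kirchhoff's current law exactly. For $h=0$ and bounded degrees, our bound on the number of agents is essentially a consequence of the support bounds in [7], [8]. We are not aware of earlier sharp bounds for our problem without a restriction on the degrees.

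The proofs borrow several ideas. The upper bound applies a fused lasso penalty [12] along a shortest-path tree; for $h=0$, this is a form of $\ell_1$-regularized PageRank [8]. It then uses randomized rounding along cycles [13] and the ordering argument by which Karger and Levine [14] count the edges of an acyclic flow. The lower bound places a shallow tree over a long, well-connected structure, as is done in distributed computing [15] and in the packing of low-diameter trees [16].

*Paper organization:* Section II formulates the problem and Section III translates it into electrical terms. The upper bound is proved in Section IV and the matching lower bound in Section V. Section VI lists open questions.

*Notation:* Boldface letters denote vectors, $\mathbf e_i$ is the $i$th unit vector, and $|S|$ is the cardinality of $S$. Unless stated otherwise, the constants in $O(\cdot)$ depend only on $h$.

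## II. Relative and partial absolute measurements

Each agent $v\in V=\{1,\dots,N\}$ has an unknown state $\bar x_v\in\mathbb R$. Relative measurements are taken along the edges of a simple graph $\mathbb G=(V,E)$. Following [1], we add a reference node $0$ with $\bar x_0=0$. We let $F$ be the set of edges $\{0,v\}$ such that $v$ is an anchor, and we put $\mathbb H=(V\cup\{0\},E\cup F)$. Each edge $e$ of $\mathbb H$, oriented arbitrarily from $v$ to $v'$, carries one measurement
$$y_e=\bar x_v-\bar x_{v'}+\zeta_e .$$
The noises $\zeta_e$ are independent, with mean zero and known variances $r_e>0$.

**Assumption 1.** *Every agent is within $h\ge0$ hops of an anchor in $\mathbb G$. Moreover, $r_e\le\nu^2$ on $F$ and $r_e\le\sigma^2$ on $E$, where $0<\sigma\le\nu$.*

The model of [1] is the case $h=0$. The condition $\sigma\le\nu$ can always be met by increasing $\nu$.

A *selection* is a set of measurements $S\subseteq E\cup F$. We write $k(S)$ for the number of agents that are endpoints of its edges. Let $R_i^S$ be the least variance of a linear unbiased estimator of $\bar x_i$ based on $S$, with $R_i^S=\infty$ if there is none. The centralized variance of agent $i$ and the optimal mean square error are
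$$R_i=R_i^{E\cup F},\qquad H_\infty=\frac1N\sum_{i\in V}R_i .$$

Given a tolerance $0<\delta\le\nu^2$, we seek a small selection with $R_i^S\le R_i+\delta$. Throughout the note,
$$a=\frac{\nu^2}{\delta}\ge1,\qquad s=\frac{\sigma^2}{\delta}\le a,\qquad \Lambda=1+as .$$
We will show that the worst-case orders of $k(S)$ and $|S|$ are, respectively,
$$\mathcal K_h=a\,\Lambda^{2^h-1},\qquad \mathcal M_h=\mathcal K_h\,\Lambda^{2^h/3}. \tag{1}$$
When $\sigma=\nu$, these quantities have orders $a^{\kappa_h}$ and $a^{\mu_h}$.

## III. Electrical networks

We regard $r_e$ as the resistance of edge $e$. A *flow* $\mathbf f$ assigns a real number to each oriented edge, and changes sign when the orientation is reversed. Its *energy* is $\|\mathbf f\|^2=\sum_e r_ef_e^2$. Its *divergence* is the vector in $\mathbb R^N$ of the net outflows of the agents.

Fix an agent $i$, and call $\mathbf f$ a *unit flow* if its divergence is $\mathbf e_i$. The estimator $\sum_e f_ey_e$ is unbiased for $\bar x_i$ exactly when $\mathbf f$ is a unit flow, and its variance is $\|\mathbf f\|^2$. Hence $R_i^S$ is the least energy of a unit flow supported on $S$. This is the effective resistance between $i$ and $0$ in $S$.

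A *potential* is a vector $\mathbf u\in\mathbb R^N$, always extended by $u_0=0$. It induces the flow $\nabla\mathbf u$, which sends $(u_v-u_{v'})/r_e$ from $v$ to $v'$ along $e=\{v,v'\}$. Define the symmetric matrix $M_S$ by
$$\mathbf u^\top M_S\mathbf u=\sum_{e=\{v,v'\}\in S}\frac{(u_v-u_{v'})^2}{r_e},$$
and let $M=M_{E\cup F}$.

We use two classical facts [17]. By Thomson's principle, $\mathbf z^\top M^{-1}\mathbf z$ is the least energy of a flow with divergence $\mathbf z$. By Dirichlet's principle,
$$R_i^S=\sup_{\mathbf u}\left(2u_i-\mathbf u^\top M_S\mathbf u\right)=\sup_{\mathbf u:\,u_i=1}\frac1{\mathbf u^\top M_S\mathbf u}. \tag{2}$$

**Lemma 1** (Excess variance)**.** *For every unit flow $\mathbf f$ and every potential $\mathbf u$,*
$$0\le\|\mathbf f\|^2-R_i\le\|\mathbf f-\nabla\mathbf u\|^2 .$$

*Proof.* The optimal unit flow is $\mathbf f^*=\nabla(M^{-1}\mathbf e_i)$. The flow $\mathbf f-\mathbf f^*$ has zero divergence, so it is orthogonal, in the energy inner product, to every flow induced by a potential. Therefore
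$$\|\mathbf f\|^2=R_i+\|\mathbf f-\mathbf f^*\|^2,\qquad \|\mathbf f-\nabla\mathbf u\|^2=\|\mathbf f-\mathbf f^*\|^2+\|\mathbf f^*-\nabla\mathbf u\|^2 .\qquad\square$$

A standard Bayesian argument carries lower bounds on $R_i^S$ over to general estimators.

**Lemma 2** (Nonlinear and adaptive estimators)**.** *Let the noises be Gaussian. Suppose that an estimator $\hat x_i$ reads measurements one at a time, and that all its decisions are possibly randomized functions of the values already read. If the set that it reads always belongs to a family $\mathcal S$ of selections, then*
$$\sup_{\bar{\mathbf x}}\ \mathbb E\left[(\hat x_i-\bar x_i)^2\right]\ge\min_{S\in\mathcal S}R_i^S .$$

*Proof.* Give $\bar{\mathbf x}$ a centered Gaussian prior with covariance $\omega I$. The decisions depend on $\bar{\mathbf x}$ only through the values read. The likelihood of a run that reads $S$ is thus proportional to the product of the densities of the measurements in $S$, and the posterior covariance is $(M_S+I/\omega)^{-1}$. The Bayes risk is therefore at least the minimum, over the finite family $\mathcal S$, of
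$$\left[(M_S+I/\omega)^{-1}\right]_{ii}=\sup_{\mathbf u}\left(2u_i-\mathbf u^\top M_S\mathbf u-\mathbf u^\top\mathbf u/\omega\right).$$
By (2), this quantity increases to $R_i^S$ as $\omega\to\infty$. □

## IV. A universal upper bound

Let $T$ be a breadth-first spanning tree of $\mathbb H$ rooted at $0$. The *level* of a node is its distance from $0$, which is at most $h+1$. Let $T_j$ be the set of tree edges between levels $j-1$ and $j$, so that $T_1=F$. We first construct a nearly optimal unit flow with a simple structure, and then round it to a sparse one.

### A. Piecewise constant potentials

Given $\eta_1,\dots,\eta_{h+1}>0$, let $\mathbf u$ minimize the strongly convex function
$$\frac12\mathbf u^\top M\mathbf u-u_i+\sum_{j=1}^{h+1}\eta_j\sum_{\{v,v'\}\in T_j}|u_v-u_{v'}| . \tag{3}$$
Call an edge of $T$ *cut* if its endpoints have different potentials. The subgradient optimality condition for (3) provides a flow $\mathbf g$, supported on $T$, such that
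$$\mathbf f=\nabla\mathbf u+\mathbf g$$
is a unit flow. On $T_j$ we have $|g_e|\le\eta_j$. On a cut edge of $T_j$, the flow $\mathbf g$ sends exactly $\eta_j$ toward the lower potential. In particular, $|g_e|\le|f_e|$ on every edge.

Removing the cut edges splits $T$ into subtrees, which we call *plateaus*. Let $P_0$ be the plateau of node $0$. Let $p_j$ be the number of plateaus that contain a node of level at most $j$, so that $p_0=1$.

**Lemma 3** (Plateaus)**.** *There is a random simple path $\pi$ from $i$ to $0$ that follows the direction of $\mathbf f$ and satisfies $\mathbb P[e\in\pi]=|f_e|$ for every edge $e$. The potential is nonincreasing along $\pi$. The nodes of $\pi$ with any given potential form a subpath that runs in $T$ inside one plateau. Moreover, for $1\le j\le h+1$,*
$$p_j\le\left(1+\frac2{\eta_j}\right)p_{j-1},\qquad \sum_{e\in T_j}g_e^2\le2\eta_j\,p_{j-1}. \tag{4}$$

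*Proof.* The flow $\mathbf f$ never goes toward a higher potential, and between equal potentials it uses only edges of $T$. A directed cycle of positive flow would therefore lie in $T$, which is impossible. An acyclic unit flow is a convex combination of directed simple paths from $i$ to $0$, and this defines $\pi$. The same two observations give the stated properties of $\pi$.

Fix a plateau $P$. The edges of $\pi$ that touch $P$ form a subpath, and all of them except possibly the first and the last belong to $T$. Those that belong to $T$ thus form a path in $T$, which has at most two edges in each $T_j$. Every edge of $T_j$ touches one of the $p_{j-1}$ plateaus that reach level $j-1$ or less. Hence $\pi$ has at most $2p_{j-1}$ edges in $T_j$, and taking expectations gives
$$\sum_{e\in T_j}|g_e|\le\sum_{e\in T_j}|f_e|\le2p_{j-1}.$$
There are exactly $p_j-p_{j-1}$ cut edges in $T_j$, each with $|g_e|=\eta_j$. This gives the first inequality in (4). The second follows from $|g_e|\le\eta_j$. □

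### B. Rounding along cycles

Although (4) bounds the number of plateaus, their sizes are unrestricted, and $\mathbf f$ may still use arbitrarily many edges.

Partition the nodes of $\mathbb H$ into the following *blocks*: the set $\{0\}$, the plateaus other than $P_0$, and the components of the tree $P_0$ after node $0$ is removed. Blocks of the last kind are called *grounded*. A tree edge with both endpoints in one block is *internal*, and all other edges of $\mathbb H$ are *external*.

Give each external edge a threshold $\theta_e\ge0$. An external edge with nonzero flow is *light* if the magnitude of its flow is below $\theta_e$, and *heavy* otherwise.

**Lemma 4** (Rounding)**.** *There is a random unit flow $\tilde{\mathbf f}$ with the following properties.*

1. *On each external edge, $\tilde f_e$ is zero or has the sign of $f_e$, and $\mathbb E|\tilde f_e|=|f_e|$.*
2. *The light edges of $\tilde{\mathbf f}$ form a forest when every block is contracted to a point.*
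3. *$\displaystyle\mathbb E\|\tilde{\mathbf f}\|^2\le\|\mathbf f\|^2+\sum_{e\ \mathrm{external}}(r_e+2h\sigma^2)\,\theta_e|f_e|$.*

*Proof.* Start from $\tilde{\mathbf f}=\mathbf f$. Suppose that the light edges contain a simple cycle $C$ of the contracted multigraph, possibly formed by two parallel edges. Complete $C$ to a cycle of $\mathbb H$ by inserting a tree path in each block that it visits. Each inserted path has at most $2h$ edges, all in $E$.

Add a circulation of size $\xi$ around this cycle. The values of $\xi$ for which each edge $e\in C$ keeps its flow between $0$ and $\theta_e\operatorname{sgn}f_e$ form a compact interval with $0$ in its interior. Choose $\xi$ at random among the two endpoints, with mean zero. At least one edge stops being light, and external edges that are not light never change. Repeating this step therefore terminates, and gives properties 1 and 2.

Conditionally on the past, one step increases the expectation of $\tilde f_e^2$ by $\mathbb E\xi^2$ for each $e\in C$. It increases the expected energy by $\mathbb E\xi^2$ times the resistance of the completed cycle, and this resistance is at most $\sum_{e\in C}(r_e+2h\sigma^2)$. Summing over the steps,
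$$\mathbb E\|\tilde{\mathbf f}\|^2-\|\mathbf f\|^2\le\sum_{e\ \mathrm{external}}(r_e+2h\sigma^2)\left(\mathbb E\tilde f_e^2-f_e^2\right).$$
Only edges that were initially light contribute. For them, $\mathbb E\tilde f_e^2\le\theta_e\,\mathbb E|\tilde f_e|=\theta_e|f_e|$. □

### C. Sufficient cooperation

**Theorem 5** (Universal bound on cooperation)**.** *Under Assumption 1, for every agent $i$ and every $0<\delta\le\nu^2$, there is a selection $S$ such that*
$$R_i^S\le R_i+\delta,\qquad k(S)=O(\mathcal K_h),\qquad |S|=O(\mathcal M_h).$$

*Proof.* We obtain the excess variance $(40h+24)\delta$. This is enough, because dividing $\delta$ by $40h+24$ changes (1) by factors that depend only on $h$.

*Step 1: penalties.* Set $q_0=1$, $q_1=1+2a$, and $\eta_1=1/a$. For $2\le j\le h+1$, set
$$\eta_j=\frac1{sq_{j-1}},\qquad q_j=q_{j-1}(1+2sq_{j-1}).$$
By (4) and induction, $p_j\le q_j$, and each $T_j$ contributes at most $2\delta$ to $\|\mathbf g\|^2$. Lemma 1 then yields
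$$\|\mathbf f\|^2\le R_i+2(h+1)\delta. \tag{5}$$
Starting from $q_1\le3a$, another induction gives, for $j\ge1$,
$$q_j\le3a(6\Lambda)^{2^{j-1}-1},\qquad 1+2sq_j\le(6\Lambda)^{2^{j-1}}.$$
Put $n=q_{h+1}$ and $w=(1+sn)^{1/3}$. There are at most $n$ plateaus, and
$$n=O(\mathcal K_h),\qquad nw=O(\mathcal M_h). \tag{6}$$

*Step 2: thresholds.* A plateau that contains no node of level at most $h$ consists of a single node. Let $Z$ be the set of these nodes, so that $|Z|\le n$. Rank them by decreasing potential, breaking ties arbitrarily. By Lemma 3, the path $\pi$ visits nodes of $Z$ in increasing order of rank. We divide the external edges with $f_e\ne0$ into four types.

1. *Edges of $F$.* Their flows have total magnitude $1$. Set $\theta_e=1/a$.
2. *Edges of $E$ with an endpoint outside $Z$.* Such an edge joins two different plateaus, one of which is counted by $p_h$. The path $\pi$ enters and leaves each plateau at most once, so the total magnitude is at most $2q_h$. Set $\theta_e=1/(sq_h)$.
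3. *Edges inside $Z$ whose endpoints differ in rank by at most $w$.* Since $\mathbb G$ is simple, there are at most $nw$ of them. Set $\theta_e=0$.
4. *The other edges inside $Z$.* The path $\pi$ uses at most $n/w$ of them, so the total magnitude is at most $n/w$. Set $\theta_e=w/(sn)$.

Set $\theta_e=0$ on the external edges without flow, and apply Lemma 4. The four types contribute at most $1$, $2$, $0$, and $1$ times $(2h+1)\delta$ to the sum in property 3. Together with (5), this gives
$$\mathbb E\left[\|\tilde{\mathbf f}\|^2-R_i\right]\le(10h+6)\delta .$$

Let $X$ count the heavy edges of $\tilde{\mathbf f}$ of types 1 and 2, and let $Y$ count those of types 3 and 4. An edge with $\theta_e>0$ is heavy with probability at most $|f_e|/\theta_e$. Hence
$$\mathbb EX\le a+2sq_h^2\le2n,\qquad \mathbb EY\le nw+\frac{sn^2}{w^2}\le2nw .$$
The bound $a+2sq_h^2\le 2n$ follows from the recursion if $h\ge1$, and from $s\le a$ if $h=0$. By Markov's inequality for three nonnegative variables, with probability at least $1/4$ we have
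$$\|\tilde{\mathbf f}\|^2-R_i\le(40h+24)\delta,\qquad X\le8n,\qquad Y\le8nw. \tag{7}$$
Fix such an outcome.

*Step 3: light edges.* The path $\pi$ never leaves $P_0$ after entering it. Thus external flow enters a grounded block only from plateaus other than $P_0$, and leaves it only through its unique edge in $F$. By Lemma 4, this remains true for $\tilde{\mathbf f}$.

Call a grounded block *active* if it touches an external edge with $\tilde f_e\neq0$. At most $X$ active blocks touch a heavy edge, and at most one contains $i$. By conservation of flow, each remaining active block has a light edge to $0$ and a light edge from a plateau other than $P_0$. Two such blocks cannot receive light edges from the same plateau, because these edges would close a light cycle through $0$. So there are at most $X+1+(n-1)=X+n$ active blocks.

At most $n$ blocks are not grounded. The forest of light edges therefore touches at most $X+2n$ blocks, and has at most $X+2n=O(n)$ edges.

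*Step 4: the selection.* Let $W$ consist of $i$ and of all agents that touch an external edge with $\tilde f_e\ne0$. There are $O(n)$ such edges of types 1 and 2, and the edges of types 3 and 4 lie inside $Z$. Thus $|W|=O(n)$.

Let $S$ consist of the external edges with $\tilde f_e\neq0$ and of the tree paths from $W$ to $0$. If an internal edge carries flow, then, by conservation, the part of its block that descends from it contains a node of $W$. Hence $S$ supports $\tilde{\mathbf f}$, and $R_i^S\le\|\tilde{\mathbf f}\|^2$. Finally,
$$k(S)\le(h+1)|W|=O(n),\qquad |S|\le Y+O(n)=O(nw).$$
The result follows from (6) and (7). □

**Remark 1** (Computation)**.** The selection depends on the graph and the variances, but not on the measured values. Finding it requires one convex program and at most $|E\cup F|$ rounding steps per trial. Parts of $S$ that are connected to $i$ only through node $0$ can be discarded. The estimate can then be accumulated along a tree, with one scalar message per selected agent.

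**Remark 2** (Bounded degrees)**.** If the degrees in $\mathbb G$ are at most $d$, then $O(a)$ measurements suffice, with constants depending on $d$ and $h$. To see this, take $\eta_j=1/a$ for all $j$. Since $\pi$ crosses the boundary of $P_0$ at most once, at most $a$ cut edges touch $P_0$. All nodes outside $P_0$ descend from these edges, so there are $O(a)$ such nodes. Every edge carrying flow either touches one of them, or lies on the tree path to $0$ from one of their neighbors or from $i$. Thus $\mathbf f$ and $\mathbf g$ are supported on $O(a)$ edges, and $\|\mathbf g\|^2=O(\nu^2/a)=O(\delta)$. Lemma 1 and a rescaling of $\delta$ give the claim.

## V. A matching lower bound

### A. Necessary cooperation

The extremal network is a thick ring covered by a tree. The tree keeps every agent close to an anchor, but it conducts too poorly to carry the current around the ring.

**Example 1** (Covered ring)**.** Let $\lambda\ge4$ be a power of two, and suppose that $as\ge\lambda^{18}$. Since $s\le a$, we have $a\ge\lambda^9$. Choose powers of two $n_1$ and $t$ with
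$$a\le n_1<2a,\qquad(\lambda t)^3\le sn_1<(2\lambda t)^3, \tag{8}$$
and note that $t\ge\lambda^5$. Define
$$n_j=n_1t^{3(2^{j-1}-1)}\quad(1\le j\le h+1),\qquad n=n_{h+1},\qquad w=\lambda t^{2^h},\qquad L=\frac nw .$$
If $h=0$, then $w\le n_1^{2/3}$, so $L\ge n_1^{1/3}$. If $h\ge1$, then $L/n_h=t^{2^{h-1}}/\lambda$ is a positive integer. In both cases, $L$ is a power of two and $L\ge\lambda^3$.

We place $n_j$ agents of level $j$ on the circle $\mathbb R/\mathbb Z$ and connect them as follows.

- The $n$ agents of level $h+1$ are the *ring nodes*. They form $L$ *layers* of $w$ nodes, one layer at each multiple of $1/L$.
- Consecutive layers are completely joined, which gives $Lw^2=nw$ *ring edges*.
- For $1\le j\le h$, there is one agent of level $j$ at each multiple of $1/n_j$.
- An agent of level $j\ge2$ at position $x\in[0,1)$ is joined to its *parent*, the agent of level $j-1$ at position $\lfloor xn_{j-1}\rfloor/n_{j-1}$.
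- The anchors are the agents of level $1$.

The edges to parents and the edges of $F$ form the tree $T$. All relative variances equal $\sigma^2$ and all absolute variances equal $\nu^2$, so Assumption 1 holds.

Each agent of level $j\le h$ has $n_{j+1}/n_j\ge t^3$ children. In particular, at least half of the agents are ring nodes. From (8) we also obtain
$$\frac{n_j}{n_{j-1}^2}=\frac{t^3}{n_1}\le\frac s{\lambda^3}\quad(j\ge2),\qquad \rho:=\frac{\sigma^2L}{w^2}=\frac{\delta\,sn_1}{(\lambda t)^3}\in[\delta,8\delta]. \tag{9}$$
Finally, $t^3\ge\Lambda/(16\lambda^3)$. Hence, for some $c'>0$ that depends only on $h$ and $\lambda$,
$$n\ge c'\mathcal K_h,\qquad nw\ge c'\mathcal M_h. \tag{10}$$

**Lemma 6** (Energies on the covered ring)**.** *Let $i$ be a ring node, and let $\mathbf m$ be the uniform probability vector on its layer.*

1. *We have $\mathbf m^\top M^{-1}\mathbf m\le(h+9)\delta$.*
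2. *There is a potential $\boldsymbol\phi$, constant on each layer and with $\phi_i=1$, such that every selection $S$ with at most $3nw/\lambda^3$ ring edges satisfies*
$$\boldsymbol\phi^\top M_S\boldsymbol\phi\le\frac{h+7}{\lambda\delta}.$$

*Proof.* Send the mass $\mathbf m$ around the ring in one direction, leaving $1/L$ in each layer and splitting the flow equally among the $w^2$ edges between consecutive layers. This costs energy at most $\rho$. Then send the mass to $0$ along $T$. Each edge of $T_j$ carries $1/n_j$, so $T_j$ costs at most $\nu^2/n_j\le\delta$. Thomson's principle and (9) prove the first claim.

For the second, put $\phi_v=\max\{0,1-\lambda\,d(v,i)\}$, where $d$ is the distance between positions on the circle. We bound the contributions of three groups of edges.

The anchors are evenly distributed over equally spaced positions, whose number is a multiple of $\lambda$. At most a fraction $2/\lambda$ of them have $\phi_v\ne0$. So the edges of $F$ contribute at most $2n_1/(\lambda\nu^2)\le4/(\lambda\delta)$.

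For $j\ge2$, the potential changes by at most $\lambda/n_{j-1}$ along an edge of $T_j$. By (9), each of these $h$ sets contributes at most
$$\frac{n_j\lambda^2}{\sigma^2n_{j-1}^2}\le\frac1{\lambda\delta}.$$

Along a ring edge, the potential changes by at most $\lambda/L$. The selected ring edges contribute at most
$$\frac{3nw}{\lambda^3}\cdot\frac{\lambda^2}{\sigma^2L^2}=\frac3{\lambda\rho}\le\frac3{\lambda\delta}.$$
Adding the contributions proves the claim. □

**Theorem 7** (Optimality of the bound)**.** *For every $h\ge0$ and $\beta\ge1$, there is $c>0$ with the following property. For all $0<\sigma\le\nu$ and $0<\delta\le\nu^2$, there is a network satisfying Assumption 1, with variances exactly $\sigma^2$ on $E$ and $\nu^2$ on $F$, in which at least half of the agents $i$ satisfy, for every selection $S$,*
$$R_i^S\le R_i+\beta\delta\quad\Longrightarrow\quad k(S)\ge c\,\mathcal K_h\ \text{ and }\ |S|\ge c\,\mathcal M_h .$$

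*Proof.* Fix a power of two $\lambda>(h+7)(\beta+h+9)$.

Suppose first that $as<\lambda^{18}$. Then $\mathcal K_h$ and $\mathcal M_h$ are at most $a$ times a constant depending on $h$ and $\beta$. Take a complete graph on $\lceil a\rceil$ agents, all of them anchors. By [1, Example 1], with $\gamma=\sigma^2/\nu^2\le1$,
$$R_i=\nu^2\frac{1+\gamma}{\lceil a\rceil+\gamma}\le2\delta .$$
The potential equal to one on all agents gives $R_i^S\ge\nu^2/|S\cap F|$ in (2). Thus $R_i^S\le R_i+\beta\delta$ requires $|S\cap F|\ge a/(\beta+2)$, which bounds both $k(S)$ and $|S|$ from below.

Suppose now that $as\ge\lambda^{18}$, and let $i$ be a ring node of Example 1. Let $S$ have at most $nw/\lambda^3$ ring edges. Enlarge it to $S'$ by adding $T$ and the $2w^2$ ring edges that touch the layer of $i$. Since $w^2=nw/L\le nw/\lambda^3$, the second part of Lemma 6 applies to $S'$.

The vector $\mathbf z=\mathbf e_i-\mathbf m$ is supported on the layer of $i$, sums to zero, and is orthogonal to $\mathbf m$. The nodes of this layer are pairwise nonadjacent and have the same neighbors, and all their edges belong to $S'$. Therefore $M\mathbf z=M_{S'}\mathbf z=M_{ii}\mathbf z$, and
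$$R_i=\frac{\mathbf z^\top\mathbf z}{M_{ii}}+\mathbf m^\top M^{-1}\mathbf m,\qquad R_i^{S'}=\frac{\mathbf z^\top\mathbf z}{M_{ii}}+\mathbf m^\top M_{S'}^{-1}\mathbf m. \tag{11}$$
As $\mathbf m^\top\boldsymbol\phi=1$, the Cauchy–Schwarz inequality gives $\mathbf m^\top M_{S'}^{-1}\mathbf m\ge1/(\boldsymbol\phi^\top M_{S'}\boldsymbol\phi)$. By Lemma 6,
$$R_i^S-R_i\ge R_i^{S'}-R_i\ge\left(\frac\lambda{h+7}-h-9\right)\delta>\beta\delta .$$

Hence a selection that meets the tolerance has more than $nw/\lambda^3$ ring edges. Each ring node touches $2w$ ring edges, so such a selection also has $k(S)>n/\lambda^3$. The result follows from (10). □

Under Gaussian noise, Lemma 2 extends this lower bound to the worst-case mean square error of nonlinear and adaptive estimators with a fixed budget of agents or measurements.

### B. Relative accuracy

We now return to the criterion of [1]. Call the selections $S_1,\dots,S_N$ *$\varepsilon$-optimal* if
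$$\frac1N\sum_{i\in V}R_i^{S_i}\le(1+\varepsilon)H_\infty .$$
Let $\Gamma=\nu^2/H_\infty$. This ratio measures the gain that full cooperation offers over one measurement of variance $\nu^2$.

**Corollary 8** (Cost of a given gain)**.** *Consider networks that satisfy Assumption 1 with $\sigma=\nu$, and let $\varepsilon>0$.*

1. *Every such network has $\varepsilon$-optimal selections for which, for all $i$,*
$$k(S_i)=O\big((1+\Gamma/\varepsilon)^{\kappa_h}\big),\qquad |S_i|=O\big((1+\Gamma/\varepsilon)^{\mu_h}\big).$$
2. *There are $c=c(h,\varepsilon)>0$ and such networks with arbitrarily large $\Gamma$, in which all $\varepsilon$-optimal selections have $k(S_i)\ge c\,\Gamma^{\kappa_h}$ and $|S_i|\ge c\,\Gamma^{\mu_h}$ for at least a quarter of the agents. If $h\ge1$, all variances in these networks can be taken equal to $\nu^2$.*

*Proof.* The first claim is Theorem 5 with $\delta=\min\{\varepsilon H_\infty,\nu^2\}$.

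For the second, fix a power of two $\lambda>4(1+\varepsilon)(4h+20)(h+7)$, and take Example 1 with $s=a\ge\lambda^9$. We first bound $H_\infty$.

If $h\ge1$, then (8) gives $w\ge\lambda t^2\ge a^{4/3}/(4\lambda)\ge a$. The first term in (11) is at most $\sigma^2/(2w)\le\delta$, so $R_i\le(h+10)\delta$ for every ring node. Any other agent can spread a unit of flow uniformly over its descendants in the ring, at energy at most $h\sigma^2/t^3\le h\delta$. Adding the average of the optimal flows of these descendants gives a unit flow of energy at most $2h\delta+2(h+10)\delta=(4h+20)\delta$.

If $h=0$, we modify the example by joining all pairs of nodes within each layer by edges of variance $\delta$. A ring node can then spread a unit of flow over its layer at energy at most $\delta$. The flow constructed in Lemma 6 uses different edges, so $R_i\le10\delta$. The second part of Lemma 6 still holds, because $\boldsymbol\phi$ is constant on layers.

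In both cases, (2) also gives $R_i\ge\nu^2/n_1\ge\delta/2$. Thus
$$\frac\delta2\le H_\infty\le(4h+20)\delta,$$
and $\Gamma$ has the same order as $a$.

For $\varepsilon$-optimal selections, Markov's inequality shows that at least three quarters of the agents have
$$R_i^{S_i}\le4(1+\varepsilon)H_\infty<\frac{\lambda\delta}{h+7}.$$
So at least a quarter of all agents are ring nodes with this property. By (2) and Lemma 6, each of their selections has more than $3nw/\lambda^3$ ring edges, and hence more than $3n/\lambda^3$ agents. Now apply (10) and let $a\to\infty$. □

**Remark 3** (Comparison with the stopping time)**.** The step size in [1] satisfies $\tau<H_\infty$, by Assumption 1 and Proposition 2 of that paper. If $h=0$ and no variance exceeds $\hat\nu^2$, Corollary 8 therefore shows that $O(1+\hat\nu^2/(\tau\varepsilon))$ agents suffice for each estimate. For fixed $\varepsilon$, this is linear in $\hat\nu^2/\tau$, whereas the ball given by the stopping-time bound can be exponentially large in that ratio.

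## VI. Conclusion and future work

We have determined, up to factors that depend only on $h$, the worst-case numbers of agents and measurements needed to approach the centralized variance under Assumption 1. They do not depend on the size or the degrees of the network, but they are very sensitive to the distance from the anchors. Both proofs show the reason. Each level of the tree splits the problem into pieces that must share the tolerance, so the number of pieces is roughly squared at the next level.

Several questions remain open. Our constants deteriorate quickly with $h$, and we have not matched them. For $h=0$, the second part of Corollary 8 uses unequal variances. With equal variances, the exponent $5/3$ is optimal for an additive tolerance, but we have not determined the exponent for the averaged criterion at fixed $\varepsilon$. Finally, our selections are computed from a known graph, and the cost of finding them by local exploration is a separate problem.
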